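# A short proof of well-posedness for a generalized logit dynamic with bounded Lipschitz utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized logit dynamic of Yoshioka (arXiv:2405.15180) describes several populations whose players revise continuous actions through a softmax built from the Tsallis exponential $\exp_q$. The main theorem of that paper gives a unique global solution when the utility is bounded by $L$, Hölder continuous in the action, and Lipschitz continuous in the population state, and the uncertainty parameter satisfies $\eta>2|1-q|L$. This note proves the theorem with one ratio estimate and one contraction. The contraction acts on paths of population states, so no truncated equation, invariance argument, continuation in time, or Gronwall lemma is needed. Hölder continuity is not used, and the utility need not be defined on signed measures. As a supplement, for $0<q<1$ and utilities with all three properties above, the restriction on $\eta$ is shown to be removable in general if and only if $q\ge 1/2$.

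**Keywords:** Generalized logit dynamic; Well-posedness; Tsallis exponential; Uniformization

## 1. Introduction

### 1.1 Background

When players choose from a continuum of actions, the state of a population is a measure, and an evolutionary game becomes a differential equation in a space of measures. Meaningful states are non-negative and have a prescribed mass. They form a set with empty interior, so the usual Picard–Lindelöf theorem cannot be applied on that set alone.

The customary remedy is a detour through signed measures. The vector field is modified so that it becomes globally Lipschitz continuous, the modified equation is solved, and its solution is then shown to remain a population state. Oechssler and Riedel [1] used this method for the replicator dynamic, Cheung [2] for pairwise comparison dynamics, and Lahkar and Riedel [3] for the logit dynamic. Generalizations of the logit dynamic have been treated along the same lines [4,5]. The recent study of Yoshioka and Tanaka [6] still requires the utility on a ball of signed measures for this reason.

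Yoshioka [7] introduced a multi-population generalized logit dynamic (GLD) in connection with a discounted mean field game. Its inflow is an averaged power of a deformed softmax, and its outflow rate, unlike that of the classical logit dynamic, varies with the state. The main theorem, Proposition 1 of [7], asserts that the GLD is uniquely solvable. Its proof takes the same detour, supported by three technical lemmas.

### 1.2 Contribution and objective

This note has two aims:

- ✓ To give a short, self-contained proof of Proposition 1 of [7] in full generality, and
- ✓ To determine for which $q\in(0,1)$ its lower bound on the uncertainty parameter can be dropped.

The first aim is the principal one, and it rests on two observations. First, the logit function is built from positive quantities by integration, division, and a power, and all three operations respect bounds on ratios. One such bound therefore gives both boundedness and Lipschitz continuity. Second, the GLD can be written as $\mu'=\Lambda(T\mu-\mu)$, where $\Lambda$ is a constant and $T$ maps population states to population states. A solution is then a weighted average of population states, and Banach's fixed-point theorem produces it on the whole half-line at once.

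The individual devices are classical. Making a jump rate constant by adding idle jumps is Jensen's uniformization [8]. Solving $u'=Tu-u$ in a closed convex set through the variation-of-constants formula is found in Brezis [9, Section I.3]. Ambrosio et al. [10] applied that theory to replicator dynamics, and theirs is the closest earlier use in evolutionary games. The exponentially weighted distance is due to Bielecki [11]. Ratio bounds for the ordinary softmax are familiar from McSherry and Talwar [12]. The contribution here is to combine these ideas so that they replace the whole proof in [7]. No result of [1–12] is invoked.

The second aim addresses a question raised in [7] on the basis of numerical experiments. It plays no part in the proof of the main theorem.

**Section 2** states the model and the theorem and compares the two proofs. **Section 3** treats small uncertainty, and **Section 4** concludes. The proofs of both propositions are in the **Appendix**.

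## 2. Generalized logit dynamic

### 2.1 Preliminaries

Let $\Omega=[0,1]$, and let $\mathcal M$ be the Banach space of finite signed Borel measures on $\Omega$ with the total variation norm. There are $I$ types of players, with masses $m_i>0$ such that $\sum_{i=1}^I m_i=1$. The product $\mathcal M^I$ carries the norm $\|\mu\|=\sum_i\|\mu_i\|$. The set of population states is

$$
\mathcal P=\left\{\mu\in\mathcal M^I \;\middle|\; \mu_i\ge0 \text{ and } \mu_i(\Omega)=m_i \text{ for all } i\right\}. \tag{1}
$$

It is closed, bounded, and convex. Time derivatives are taken in norm, and time integrals are Riemann integrals of continuous functions.

### 2.2 Utility and deformed exponential

***Assumption 1*** *Each utility $U_i:\Omega\times\mathcal P\to\mathbb R$ is Borel measurable in its first argument, and there is $L>0$ such that, for all $i$, $x\in\Omega$, and $\mu,\nu\in\mathcal P$,*

$$
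|U_i(x,\mu)|\le L,\qquad |U_i(x,\mu)-U_i(x,\nu)|\le L\|\mu-\nu\|. \tag{2}
$$

This is weaker than Assumption 1 of [7]. That assumption imposes (2) on the larger set $(\mathcal M_2)^I$, where $\mathcal M_2$ is the closed ball of radius 2 in $\mathcal M$. It also requires, for some $d\in(0,1]$,

$$
|U_i(x,\mu)-U_i(y,\mu)|\le L|x-y|^d. \tag{3}
$$

Fix $q>0$ and an uncertainty parameter $\eta>0$. The scaled Tsallis exponential is

$$
f(s)=\exp_q(s/\eta)=
\begin{cases}
\left(1+(1-q)s/\eta\right)_+^{1/(1-q)} & (q\ne1),\\
e^{s/\eta} & (q=1),
\end{cases} \tag{4}
$$

where $(\cdot)_+$ is the positive part and a negative power of zero is $+\infty$. The next condition is equivalent to Assumption 2 of [7]. It makes $f$ positive and finite on $[-2L,2L]$, and it holds automatically if $q=1$.

***Assumption 2*** *The number $\vartheta=1-2|1-q|L/\eta$ is positive.*

### 2.3 Formulation and well-posedness

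For a Borel function $u:\Omega\to[-L,L]$, set

$$
\ell[u](y)=\int_\Omega\left\{\frac{f(u(y)-u(w))}{\int_\Omega f(u(z)-u(w))\,\mathrm dz}\right\}^q\mathrm dw . \tag{5}
$$

The logit measure of type $i$ and its total mass are

$$
\mathfrak L_i\mu(\mathrm dy)=\ell[U_i(\cdot,\mu)](y)\,\mathrm dy,\qquad \theta_i(\mu)=\mathfrak L_i\mu(\Omega). \tag{6}
$$

The GLD, Eqs. (6)–(9) of [7], is the system

$$
\frac{\mathrm d\mu_i}{\mathrm dt}=\underbrace{m_i\,\mathfrak L_i\mu}_{\text{Inflow}}-\underbrace{\theta_i(\mu)\,\mu_i}_{\text{Outflow}},\qquad i=1,\dots,I. \tag{7}
$$

Here $\theta_i(\mu)$ is the quantity written $\theta_i(q,\eta)$ in [7], as is seen by exchanging the names of the two integration variables in its definition. A *solution* is a continuous map $\mu:[0,\infty)\to\mathcal P$ that is differentiable and satisfies (7) for $t>0$.

***Proposition 1***

*Under Assumptions 1 and 2, for every $\mu^0\in\mathcal P$ there is exactly one solution of the GLD (7) with $\mu(0)=\mu^0$. It is continuously differentiable on $[0,\infty)$.*

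The proof has three steps. Step 1 bounds the ratio $\ell[u]/\ell[v]$. Step 2 lets all players reconsider their actions at one constant rate $\Lambda$, with a type-$i$ player keeping the current action with probability $1-\theta_i(\mu)/\Lambda$. Step 3 solves the resulting equation by a contraction. **Table 1** shows what becomes of each part of the earlier proof.

**Table 1.** Comparison of the two proofs.

| Task | Proof in [7] | Present proof |
|---|---|---|
| Bound and Lipschitz estimate for $\mathfrak L_i$ | Lemmas 1 and 2, with cases according to $q$ | One ratio bound for all $q$ |
| Extension to signed measures | Truncated equation and Lemma 3 | Not needed |
| Existence | Generalized Picard–Lindelöf theorem | One contraction |
| Non-negativity and mass | A differential inequality and a scalar equation | Built into the contraction |
| Uniqueness for (7) | Gronwall lemma | The same contraction |

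Step 2 also accounts for the difference $\theta_i(\mu)-\theta_i(\nu)$, which is generally nonzero for $q\neq1$ and is omitted from estimate (80) of [7].

***Remark 1*** Under the assumptions of [7], allowing signed values produces no further solutions starting in $\mathcal P$. While such a solution stays in $(\mathcal M_2)^I$, the measure $\mathfrak L_i\mu(t)$ is continuous in $t$ by Step 1. The factor $E_i(t)=\exp\int_0^t\theta_i(\mu(s))\,\mathrm ds$ then gives

$$
(E_i\mu_i)'=m_iE_i\,\mathfrak L_i\mu . \tag{8}
$$

The right-hand side is a non-negative measure of mass $m_iE_i'$, so $\mu(t)\in\mathcal P$. Since $\mathcal P$ is closed and lies in the interior of $(\mathcal M_2)^I$, the solution never leaves $\mathcal P$.

## 3. Well-posedness under small uncertainty

For $0<q<1$, the function $f$ is finite everywhere, and the computations in [7] suggest that **Assumption 2** is sometimes unnecessary. That assumption enters the proof of **Proposition 1** only through Step 1. Revisiting this step leads to an exact threshold.

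***Proposition 2***

*Let $\eta>0$ be arbitrary.*

*(a) If $1/2\le q<1$, the conclusion of Proposition 1 holds for every utility that satisfies Assumption 1 and condition (3) on $\mathcal P$.*

*(b) If $0<q<1/2$, there are such a utility, with $I=1$, and an initial state from which the GLD (7) has two distinct solutions.*

Part (a) includes the value $q=0.8$ used in most of the computations in [7].

## 4. Conclusion

Under **Assumptions 1 and 2**, unique solvability of the GLD follows from a ratio bound and a single contraction on paths of population states. For $0<q<1$ and utilities that also satisfy (3), **Assumption 2** can be dropped in general exactly when $q\ge1/2$. The contraction uses only that the inflow is non-negative, bounded, and Lipschitz continuous on $\mathcal P$, so it applies to any other inflow with these properties. The large-discount limit of the mean field game, discussed heuristically in [7], is not addressed here.

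## Appendix

***Proof of Proposition 1***

**Step 1: a ratio bound.** Set $k=4qL/(\eta\vartheta)$ and $\Lambda=e^k$. For $|s|\le2L$, **Assumption 2** gives

$$
0<(\ln f)'(s)=\frac1{\eta+(1-q)s}\le\frac1{\eta\vartheta}.
$$

Let $u,v:\Omega\to[-L,L]$ be Borel functions with $|u-v|\le L\varepsilon$. Replacing $u$ by $v$ in (5) moves each argument of $f$ by at most $2L\varepsilon$. The numerator and the denominator are therefore each multiplied by a factor between $e^{-2L\varepsilon/(\eta\vartheta)}$ and $e^{2L\varepsilon/(\eta\vartheta)}$. Taking the quotient, raising it to the power $q$, and integrating in $w$ yields

$$
e^{-k\varepsilon}\,\ell[u]\le\ell[v]\le e^{k\varepsilon}\,\ell[u]. \tag{9}
$$

Since $\ell[0]=1$, the case $v=0$, $\varepsilon=1$ gives $\ell[u]\le\Lambda$. For general $v$, (9) then gives $\ell[u]-\ell[v]\le(1-e^{-k\varepsilon})\Lambda\le k\Lambda\varepsilon$, and likewise with $u$ and $v$ exchanged. By (2), for all $\mu,\nu\in\mathcal P$,

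$$
0\le\theta_i(\mu)\le\Lambda,\qquad
|\theta_i(\mu)-\theta_i(\nu)|\le\|\mathfrak L_i\mu-\mathfrak L_i\nu\|\le k\Lambda\|\mu-\nu\|. \tag{10}
$$

**Step 2: a constant rate.** The GLD is the equation $\mu'=\Lambda(T\mu-\mu)$, where

$$
T_i\mu=\frac{m_i}{\Lambda}\,\mathfrak L_i\mu+\left(1-\frac{\theta_i(\mu)}\Lambda\right)\mu_i .
$$

This measure is non-negative and has mass $m_i$, so $T$ maps $\mathcal P$ into $\mathcal P$. Moreover,

$$
T_i\mu-T_i\nu=\frac{m_i}\Lambda(\mathfrak L_i\mu-\mathfrak L_i\nu)-\frac{\theta_i(\mu)-\theta_i(\nu)}\Lambda\,\nu_i+\left(1-\frac{\theta_i(\mu)}\Lambda\right)(\mu_i-\nu_i).
$$

By (10), the first two terms each have norm at most $m_ik\|\mu-\nu\|$, and the third at most $\|\mu_i-\nu_i\|$. Summing over $i$ shows that $T$ is Lipschitz continuous with constant $K=2k+1$.

**Step 3: a contraction.** Let $X$ be the set of continuous paths $[0,\infty)\to\mathcal P$, with the distance

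$$
D(\mu,\nu)=\sup_{t\ge0}e^{-K\Lambda t}\|\mu(t)-\nu(t)\|.
$$

The distance is finite because $\mathcal P$ is bounded, and $X$ is complete because $\mathcal P$ is closed. Writing the GLD as $(e^{\Lambda t}\mu)'=\Lambda e^{\Lambda t}T\mu$ shows that $\mu\in X$ is a solution with initial state $\mu^0$ if and only if $\mu=S\mu$, where

$$
(S\mu)(t)=e^{-\Lambda t}\mu^0+\int_0^t\Lambda e^{-\Lambda(t-s)}\,T\mu(s)\,\mathrm ds. \tag{11}
$$

The weights in (11) are non-negative and have total 1. Hence $S\mu$ is a continuously differentiable path in $\mathcal P$. For $\mu,\nu\in X$,

$$
\|(S\mu)(t)-(S\nu)(t)\|\le K\,D(\mu,\nu)\int_0^t\Lambda e^{-\Lambda(t-s)}e^{K\Lambda s}\,\mathrm ds\le\frac K{K+1}\,e^{K\Lambda t}D(\mu,\nu).
$$

Thus $S$ is a contraction of $X$, and by Banach's theorem it has exactly one fixed point. □

***Proof of Proposition 2***

Set $\gamma=\eta/(1-q)$ and $\alpha=q/(1-q)$, so that

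$$
f(s)=(1+s/\gamma)_+^{\alpha+1},\qquad f(s)^q=(1+s/\gamma)_+^{\alpha}.
$$

Let $Z[u](w)$ be the denominator in (5), and consider functions with $|u|\le L$ and $|u(x)-u(y)|\le L|x-y|^d$. Put $r=\min\{1,(\gamma/(2L))^{1/d}\}$. If $|z-w|\le r$, then $u(z)-u(w)\ge-\gamma/2$, and so

$$
2^{-\alpha-1}r\le Z[u](w)\le f(2L). \tag{12}
$$

The function $f$ is Lipschitz continuous on $[-2L,2L]$. By (12), $Z[u](w)^{-q}$ therefore lies between two positive constants and is Lipschitz continuous in $u$ for the supremum norm, uniformly in $w$.

**(a)** Here $\alpha\ge1$, so $f^q$ is also Lipschitz continuous on $[-2L,2L]$. The integrand of (5) is then a product of two uniformly bounded, uniformly Lipschitz functions of $u$ (compare the composition argument in [5]). Hence (10) holds with some positive constants $\Lambda$ and $k$, and Steps 2 and 3 apply unchanged.

**(b)** Here $0<\alpha<1$. Set $A=[0,1/3]$ and $b(x)=\min\{1,(3x-1)_+\}$. For $|s|\le1$, set

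$$
u_s=\gamma(1-s)b,\qquad g(s)=\int_A\ell[u_s]\,\mathrm dy,\qquad h(s)=\int_{\Omega\setminus A}\ell[u_s]\,\mathrm dy .
$$

The bounds above apply to $u_s$ with $L=6\gamma$ and $d=1$. In particular, $\ell[u_s]$ is continuous in $s$, uniformly in $y$, and $g,h$ are continuous and positive. Define

$$
\kappa=\frac{g(0)}{g(0)+h(0)}\in(0,1),\qquad U(x,\mu)=u_{\mu(A)-\kappa}(x).
$$

This utility satisfies (2) and (3). Along a solution of (7), the quantity $s(t)=\mu(t,A)-\kappa$ satisfies

$$
s'=F(s),\qquad F(s)=(1-\kappa)g(s)-\kappa h(s)-s\,\{g(s)+h(s)\}, \tag{13}
$$

and $F(0)=0$.

We first bound $F$ from below. In what follows, $c$ and $C$ denote positive constants independent of $s$. For $0\le s\le1$, the integrand of $\ell[u_s]$ is $n_sZ[u_s]^{-q}$, where

$$
n_s(y,w)=\{1+(1-s)(b(y)-b(w))\}^\alpha .
$$

It differs from its value at $s=0$ by $(n_s-n_0)Z[u_0]^{-q}+O(s)$, uniformly in $y$ and $w$.

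- If $y\in A$, then $n_s-n_0\ge0$ for all $w$, and $n_s-n_0=s^\alpha$ for $w\ge2/3$. Hence $g(s)-g(0)\ge cs^\alpha-Cs$.
- If $y\notin A$, the base of the power is at least $b(y)>0$ at $s=0$ and increases by at most $s$. Concavity gives $n_s-n_0\le\alpha\,b(y)^{\alpha-1}s$. Since $b^{\alpha-1}$ is integrable on $(1/3,1]$, it follows that $h(s)-h(0)\le Cs$.

Because $\alpha<1$, these bounds give $F(s)\ge cs^\alpha$ for small $s>0$, after decreasing $c$. Thus $1/F$ is integrable near $0^+$.

Since $F(1-\kappa)=-h(1-\kappa)<0$, the function $F$ has a first positive zero $s_1<1-\kappa$. Invert $t=\int_0^s\mathrm d\sigma/F(\sigma)$ on $[0,s_1)$, and continue by the constant $s_1$ if that value is reached in finite time. This gives a global solution of (13) with $s(0)=0$ and $s(t)>0$ for $t>0$. A second solution is $s\equiv0$.

Finally, fix a probability measure $\mu^0$ with $\mu^0(A)=\kappa$. For either function $s(t)$, solve the linear equation

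$$
\mu'=\ell[u_{s(t)}]\,\mathrm dy-\{g(s(t))+h(s(t))\}\,\mu,\qquad\mu(0)=\mu^0 .
$$

An integrating factor, as in (8), gives the solution explicitly and shows that $\mu(t)\in\mathcal P$. The functions $\mu(t,A)$ and $\kappa+s(t)$ solve the same scalar linear initial value problem, so they coincide. Therefore $\mu$ solves (7), and the two choices of $s(t)$ give two distinct solutions starting from $\mu^0$. □
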